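# THE PRICE OF COORDINATEWISE GENERATORS IN FEDERATED LEARNING WITH ARBITRARY CLIENT UNAVAILABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated learning (FL) servers often compensate for absent clients with a recurrent rule that acts on each model coordinate separately. The gradient generator of LOGIT is a recent example. We ask what this design costs when the rule has unlimited capacity, and show that the answer depends on whether clients return. For clients with a common minimizer and condition number $\kappa$, an unrestricted server reaches accuracy $\epsilon$ in $O(d\log(d\kappa/\epsilon))$ rounds under every availability pattern. We prove that if each client appears once in $T$ rounds, no deterministic coordinatewise server improves on the rate of gradient descent, already in dimension $O(\log T)$. The bound is sharp in its leading constant, and the gap is exponential in $d$. In contrast, if every client reports at least once in every $\tau$ rounds, a single deterministic rule shared by all coordinates needs only $\tau\cdot\mathrm{poly}(d,\log(\kappa/\epsilon))$ rounds. In logarithmic dimension, the coordinatewise round complexity is therefore $\min\{\tau,\kappa\}$ up to polylogarithmic factors.

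## 1 INTRODUCTION

An FL server has to make progress with whichever clients answer. Many servers do so by processing each coordinate of the uploads on its own. Averaging, momentum, Adam and the replay of stale gradients all have this form. LOGIT (Anonymous) replaces such hand-written rules with a learned generator: one small recurrent network, copied across the coordinates. Its analysis leaves an approximation error, and its authors suggest a larger generator as a remedy.

However, a larger network still reads one coordinate. This raises a question about the two ingredients that LOGIT combines. *If the per-coordinate rule is arbitrarily powerful, does the separation of coordinates cost anything, and does the cost depend on client availability?* Classical oracle lower bounds cannot answer this. They need dimension at least the number of rounds, where unrestricted methods are equally slow.

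We answer the question for smooth, strongly convex losses. A client that returns gives the coordinates a way to communicate, because a move in one coordinate changes the partial derivatives seen by the others. A stream of new clients can block this communication completely, even though all of them have the same minimizer.

**Contributions.**

- We prove that, without returning clients, gradient descent is optimal among coordinatewise servers in logarithmic dimension (Theorem 1). The result allows unlimited memory and computation. It holds even if the model is split into only three blocks, and for either raw or normalized inputs.
- We construct a shared coordinatewise rule that matches cutting-plane methods up to a polynomial factor times the staleness (Theorem 2). It uses no coordinate indices, randomness or genericity assumption.
- We identify the role of the gradient norm, which LOGIT computes for normalization. Revealing it along with the raw entries removes the exponential gap, but only for servers that overshoot by a factor of order at least $\sqrt\kappa$ (Theorems 1 and 3).

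## 2 RELATED WORK

**Client availability.** MIFA (Gu et al., 2021) and FedStale (Rodio & Neglia, 2024) reuse stored updates through linear coordinatewise rules. LOGIT takes its nonlinear coordinatewise architecture from learned optimizers (Andrychowicz et al., 2016). These works analyze particular rules, while our bounds concern the whole architecture.

**Lower bounds for restricted optimizers.** The closest result to Theorem 1 is due to Guille-Escuret et al. (2022). They show that gradient descent is optimal when gradients are constrained only relative to the minimizer, using dimension larger than the number of steps. Bounds that hold in small dimension are known for linear methods (Arjevani & Shamir, 2016; Lessard & Seiler, 2020). Separations from cutting-plane methods are known under memory limits (Marsden et al., 2022; Blanchard, 2024). Theorem 1 needs only logarithmic dimension and restricts neither linearity nor memory. Its proof uses the joint mixability of Gaussians (Wang & Wang, 2016) to build correlations that carry no signal, in the spirit of Popescu & Rohrlich (1994).

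**Uncoupled dynamics.** A coordinatewise method resembles a game in which each player sees only its own feedback. Signalling through such feedback appears in control (Witsenhausen, 1968) and in learning for generic games (Babichenko, 2012). For general smooth, strongly convex functions, the coordinatewise guarantees known to us are polynomial in $\kappa$, as for Nesterov's method, or exponential in $d$, as for nested bisection. Theorem 2 is polynomial in $d$ and $\log\kappa$. It borrows superimposed codes (Kautz & Singleton, 1964), compressed histories for anonymous networks (Di Luna & Viglietta, 2022), and a lifting similar to that of Papadimitriou & Roughgarden (2008).

## 3 PROPOSED METHODOLOGY

### 3.1 PRELIMINARIES

There are $N$ clients with losses $F_n:\mathbb R^d\to\mathbb R$. The objective $f=\frac1N\sum_nF_n$ has a minimizer $x^*$ with $\|x^*\|\le R$. In round $t$ the server broadcasts $x_t$, and each client in a nonempty set $\mathcal A_t$ uploads $\nabla F_n(x_t)$. This is LOGIT's protocol with one exact local gradient.

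After $T$ rounds the server outputs $\hat x$, which has *accuracy* $\epsilon$ if $\|\hat x-x^*\|\le\epsilon R$. Servers are deterministic and know the problem parameters. For strong convexity and smoothness constants $\mu\le L$ and for $\epsilon\le1/4$, put
$$\kappa=\frac L\mu,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad B=\log\frac{2d\kappa}{\epsilon}.$$

### 3.2 COORDINATEWISE SERVERS

Fix a partition of the coordinates into blocks. A server is *blockwise* if each block of $x_t$, and of $\hat x$, is a measurable function of the earlier sets $\mathcal A_s$ and of the same block of the earlier inputs. It is *coordinatewise* if the blocks are single coordinates, which we call *cells*. It is *shared* if all cells use the same function. A coordinatewise server is blockwise for every partition.

For an upload $g$ we consider three kinds of input:

- **Raw:** a block receives its entries of $g$.
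- **Normalized:** it receives its entries of $g/\|g\|$.
- **Raw with norm:** it receives its entries of $g$ and the number $\|g\|$.

FedAvg, MIFA and Adam are shared servers with raw input. LOGIT with frozen generator weights is a shared server of the third kind, whatever the size of its generator.

### 3.3 FL PROTOCOL

We now describe the shared rule for returning clients. It uses raw input. Scale so that $L=R=1$, and set
$$\omega=\frac{\epsilon^2}{2d\kappa},\qquad \zeta=\frac{\omega^2}{256d^3\kappa}.$$

To *query* $x\in[-1,1]^d$, the server broadcasts it for $\tau$ rounds, during which every client reports. Cell $j$ averages one upload per client and rounds $\partial_jf(x)$ toward zero to a multiple of $\zeta$. Call the result $o_j(x)$. The cell is *content* at $x$ if
$$o_j(x)\,x_j+|o_j(x)|\le\omega. \tag{1}$$

**Probes.** Suppose that cell $j$ holds a rest value $z_j$, a trial value $z'_j$ and a message $m_j\in\{0,1\}^\Lambda$. For a string $m$, let $z[m]$ be the point at which exactly the holders of $m$ take their trial values. A *probe* is a sequence of queries after which cell $j$ knows $o_j(z)$, and $o_j(z[m])$ for every $m$.

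Lemma 7 implements a probe. It reads strings as polynomials over $\mathbb F_q=\{0,\dots,q-1\}$, where $q$ is a prime with $2d^2\Lambda<q\le4d^2\Lambda$. The length $\Lambda$ is fixed in Appendix A.2.

**States.** Each cell keeps a *state*, initially empty, which grows through two operations.

- **Test.** Run a probe whose rest point is the current base point $y$, using a *label* as the message. Cell $j$ appends $o_j(y[\mathrm{label}_j])$ to its state.
- **Exchange.** For every stored pair $(z,z')$, run a probe with the current states as messages. Cell $j$ appends the set of all $m$ such that $o_j(z[m])\ne o_j(z)$ for some pair. We say that it *hears* these states.

**Groups and teams.** A cell's *name* is its state at the start of the current epoch. Cells with the same name form a *group*. A *team* is a strongly connected component of the directed graph that records which groups hear which. The *solver* of Lemma 8 proposes one value for each group of a team. Within $Q=O(dB)$ trials it makes the whole team content, with all other cells held at $y$.

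---

**Algorithm 1** Shared rule, as run by cell $j$

**Initialize:** empty state, $y_j=0$, no stored pairs.

For each of $d$ epochs, set $\mathrm{name}_j$ to the current state and run the following stage $d^3$ times.

1. Test with trial value $y_j$ and label $\mathrm{name}_j$. Exchange $d$ times.
2. Read the team from the state. Set $\mathrm{label}_j$ to its least name.
3. Repeat $Q$ times: test the solver's next value for the cell's group, then exchange $d$ times.
4. If the state records a team member that is not content at $y$, let $y'_j$ be the cell's value in the first trial at which the team was content. Otherwise let $y'_j=y_j$.
5. For all $a,v,w\in\{0,\dots,q-1\}$, store the $j$th entries of the pair $(z^{a,v,w},y')$, where
$$z^{a,v,w}_j=\begin{cases}y'_j&\text{if }\mathrm{label}_j(a)=v\text{ or }\mathrm{name}_j(a)<w,\\ y_j&\text{otherwise.}\end{cases}$$
6. Set $y_j\leftarrow y'_j$.

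**Output:** $y_j$.

If an instruction is undefined because information is missing or inconsistent, the cell uses the value $y_j$ and the label $\mathrm{name}_j$.

---

## 4 CONVERGENCE ANALYSIS

**Assumption 1.** *Every $F_n$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *Every $F_n$ is minimized at $x^*$.*

**Assumption 3.** *Every client reports at least once in any $\tau$ consecutive rounds.*

Assumption 2 makes the problem solvable under arbitrary unavailability. Without it, a client that has not yet reported could move the minimizer. Under Assumptions 1 and 2, gradient descent on the average upload, started at $0$ with step $2/(L+\mu)$, satisfies the standard bound
$$\|\hat x-x^*\|\le\rho^TR. \tag{2}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, $\kappa\ge C/\delta^2$ and $N\ge T\ge1$, and let the clients appear one per round in cyclic order. Consider a server that is blockwise for a partition into three blocks, each with at least $C\delta^{-2}\log(2T)$ coordinates. Then there are quadratic clients satisfying Assumptions 1 and 2 for which the following holds.*

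*(a) With raw or normalized input,*
$$\|\hat x-x^*\|\ge(1-\delta)\,\rho^{(1+\delta)T}R. \tag{3}$$

*(b) With raw input and the norm, either (3) holds or some broadcast satisfies*
$$\|x_t-x^*\|\ge\tfrac1{10}\sqrt\kappa\,\rho^{(1+\delta)t}R.$$

Since $\delta$ is arbitrary, (3) matches the exponent in (2). Part (b) covers LOGIT with any frozen generator. To beat (3) on these clients, it must at some time broadcast a model that lags the rate in (3) by a factor of order $\sqrt\kappa$.

In the hard instance, each block sees its own error hidden under Gaussian noise. The three noises cancel exactly along $x_t-x^*$, so the full upload is a valid cutting plane, but no block can detect the cancellation. Appendix A.1 gives the proof.

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 1 is a shared coordinatewise server with raw input that reaches accuracy $\epsilon$ in $O(\tau d^{60}B^{11})$ rounds.*

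This theorem does not need a common minimizer. We have not optimized the exponents, and the rule is not meant for practical use. It shows that coordinatewise processing and weight sharing cannot by themselves force a superpolynomial slowdown. The idea is that a team which is disturbed by outsiders gains a channel from one of them, and only polynomially many channels can be gained. Appendix A.2 gives the proof.

**Theorem 3.** *Under Assumptions 1 and 2, for every availability pattern, accuracy $\epsilon$ is reached*

*(a) in $O(dB)$ rounds by an unrestricted server with raw or normalized input;*

*(b) in $O(d^2B^2)$ rounds by a coordinatewise server with raw input and the norm, whose cells know their indices.*

Part (a) is the classical center-of-gravity method, included for comparison. For $d=\Theta(\log\kappa)$ and $\epsilon=1/4$ it takes $O(d^2)$ rounds, while Theorem 1(a) forces $2^{\Omega(d)}$. Part (b) shows that the second alternative in Theorem 1(b) cannot be deleted. Appendix A.3 gives the proof.

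**Corollary 4.** *Let $\kappa\ge C'$ and $d\ge C'\log(\kappa\log(1/\epsilon))$ for a large absolute constant $C'$. Let $T^*$ be the least number of rounds in which a coordinatewise server with raw input guarantees accuracy $\epsilon$ for every population and pattern satisfying Assumptions 1–3. Then*
$$\Omega\big(\min\{\tau,\ \kappa\log\tfrac1\epsilon\}\big)\le T^*\le O\big(\min\{\tau\,\mathrm{poly}(d,B),\ \kappa\log\tfrac1\epsilon\}\big).$$

*Proof.* The upper bound is the better of (2) and Theorem 2. For the lower bound, apply Theorem 1 with $\delta=\frac12$, $N=\tau$ and $T=\min\{\tau,\lfloor\frac\kappa8\ln\frac1\epsilon\rfloor\}$. Since $\ln(1/\rho)\le2/(\kappa-1)$, the error exceeds $\frac12\sqrt\epsilon R\ge\epsilon R$. ∎

In logarithmic dimension, a coordinatewise server thus pays linearly for staleness until gradient descent takes over. An unrestricted server does not pay for staleness at all.

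## 5 CONCLUSION

The cost of a coordinatewise server is polynomial when clients return regularly and exponential when they do not. In the second case, capacity cannot substitute for information passed between coordinates.

The lower bound does not cover shared weights that are updated online, as in the full LOGIT algorithm, because those updates pass such information. It also does not cover randomized servers facing a fixed population. We leave open whether a comparable gap exists in constant dimension, and what the best exponents in Theorem 2 are. The results are worst-case statements, and we report no experiments.

## REFERENCES

- Andrychowicz et al. Learning to learn by gradient descent by gradient descent. NeurIPS, 2016.
- Anonymous. LOGIT: Learning to generate gradients for federated learning with arbitrary client unavailability. Manuscript.
- Arjevani and Shamir. Dimension-free iteration complexity of finite sum optimization problems. NeurIPS, 2016.
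- Babichenko. Completely uncoupled dynamics and Nash equilibria. Games and Economic Behavior, 2012.
- Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. FOCS, 2024.
- Di Luna and Viglietta. Computing in anonymous dynamic networks is linear. FOCS, 2022.
- Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.
- Gu, Huang, Zhang and Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.
- Guille-Escuret et al. Gradient descent is optimal under lower restricted secant inequality and upper error bound. NeurIPS, 2022.
- Kautz and Singleton. Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory, 1964.
- Lessard and Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. ACC, 2020.
- Marsden, Sharan, Sidford and Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
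- Papadimitriou and Roughgarden. Computing correlated equilibria in multi-player games. J. ACM, 2008.
- Popescu and Rohrlich. Quantum nonlocality as an axiom. Foundations of Physics, 1994.
- Rodio and Neglia. FedStale: Leveraging stale client updates in federated learning. arXiv:2405.04171, 2024.
- Wang and Wang. Joint mixability. Mathematics of Operations Research, 2016.
- Witsenhausen. A counterexample in stochastic optimum control. SIAM J. Control, 1968.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

Scale the losses so that $L+\mu=2$. Then $[\mu,L]=[1-\rho,1+\rho]$. Put $\gamma^2=1-\rho^2\le4/\kappa$. Call $g$ *admissible* for $e\ne0$ if $\|e-g\|\le\rho\|e\|$, or equivalently if
$$s(g,e):=2\langle g,e\rangle-\|g\|^2-\gamma^2\|e\|^2\ge0.$$
The function $s$ is additive over blocks.

**Lemma 5.** *If $g$ is admissible for $e$, then $g=He$ for a symmetric $H$ with spectrum in $[\mu,L]$. If $\langle u,e\rangle\ge\gamma\|u\|\|e\|>0$, then a positive multiple of $u$ is admissible for $e$.*

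*Proof.* Let $S$ be $\|e-g\|/\|e\|$ times a symmetric orthogonal matrix, chosen so that $Se=e-g$. A reflection or the identity will do. Take $H=I-S$. For the second claim, project $e$ onto the line spanned by $u$. ∎

**Lemma 6.** *Let $a_1,a_2,a_3\in\mathbb R^b$ be nonzero vectors whose lengths satisfy the triangle inequalities. There are jointly distributed $\xi_1,\xi_2,\xi_3$, each with law $\mathcal N(0,I/b)$, such that $\sum_i\langle\xi_i,a_i\rangle=0$.*

*Proof.* Choose unit vectors $\nu_i\in\mathbb R^2$ with $\sum_i\|a_i\|\nu_i=0$, and draw $\chi\sim\mathcal N(0,I_2/b)$. Give $\xi_i$ the component $\langle\chi,\nu_i\rangle$ along $a_i/\|a_i\|$, and independent $\mathcal N(0,1/b)$ components in the orthogonal directions. ∎

**Construction.** Set
$$\theta=\frac\delta{50},\qquad \beta^2=\frac{\gamma^2}{1-12\theta},\qquad b=\Big\lceil\frac{8\ln(48(T+1))}{\theta^2}\Big\rceil,\qquad r_t^2=\frac{R^2(1+\beta^2)^{-t}}{3(1+\theta)}.$$
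Then $\beta^2\le(1+\delta)\gamma^2\le8/\kappa$. For large $C$ we have $\gamma\le\beta\le\theta$, and every block has more than $b$ coordinates.

The subscript $i\in\{1,2,3\}$ denotes a block. Let $W_i$ be the span of $b$ of its coordinates, and let $P_i$ be the projection onto $W_i$. Fix one further coordinate in each block, called *spare*. Draw the $x_i^*$ independently from $\mathcal N(0,r_0^2I/b)$ on $W_i$, and put $m_{i,0}=0$.

We run the server against random replies, treating $\hat x$ as $x_{T+1}$. In round $t$, abbreviate
$$r=r_{t-1},\qquad e_i=x_{t,i}-x_i^*,\qquad v_i=x_{t,i}-m_{i,t-1},\qquad \Gamma=(1+3\theta)\beta r.$$
Draw $\xi_i\in W_i$ by Lemma 6 with $a_i=P_ie_i$ if that lemma applies. Otherwise draw them independently with the same marginals. Put
$$z_{i,t}=x_i^*+\frac r\beta\,\xi_i,\qquad m_{i,t}=\frac{m_{i,t-1}+\beta^2z_{i,t}}{1+\beta^2}.$$

Call block $i$ *near* if $\|v_i\|^2\le2r^2$, and *far* otherwise. Its reply $g_i$ is defined as follows.

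- **Near block.** Start from $\beta^2(x_{t,i}-z_{i,t})=\beta^2e_i-\beta r\xi_i$. If its norm is below $\Gamma$, pad it to norm $\Gamma$ by adding a vector along the spare coordinate whose inner product with $x_{t,i}$ is nonnegative.
- **Far block.** Take $g_i=v_i$ for raw input. Take $g_i=\Gamma v_i/\|v_i\|$ for the other two kinds.

The block receives $g_i$, or $g_i/(\sqrt3\,\Gamma)$, or the pair $(g_i,\sqrt3\,\Gamma)$, according to the kind of input.

**What a block knows.** Conditionally on $x^*$ and on all earlier rounds, $\xi_i$ has law $\mathcal N(0,I/b)$. For fixed $i$, the noises of successive rounds are therefore independent of one another and of $x^*$. The Gaussian posterior formula shows that, given $z_{i,1},\dots,z_{i,t-1}$,
$$w_i:=\frac{x_i^*-m_{i,t-1}}r\sim\mathcal N(0,I/b)\quad\text{on }W_i.$$
The number $\Gamma$ is deterministic and the server is blockwise. By induction on $t$, both $x_{t,i}$ and $v_i$ are functions of $z_{i,1},\dots,z_{i,t-1}$.

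**A good event.** By the Gaussian and chi-square tail bounds, each of the inequalities
$$\big|\|w_i\|^2-1\big|\le\theta,\quad |\langle w_i,v_i\rangle|\le\theta\|P_iv_i\|,\quad \|\xi_i\|\le1+\theta,\quad |\langle\xi_i,e_i\rangle|\le\theta\|e_i\| \tag{4}$$
fails with probability at most $2e^{-b\theta^2/8}$. There are $12(T+1)$ of them, so all hold with probability at least $1/2$. Fix such an outcome. The first inequality at $t=1$ gives $\|x^*\|\le R$.

Expanding $e_i=v_i-rw_i$ and using (4), we obtain
$$\begin{aligned}\|e_i\|^2\ge\|P_ie_i\|^2&\ge(1-3\theta)r^2&&\text{for every block},\\ \|e_i\|^2&\le(3+4\theta)r^2&&\text{for a near block},\\ \|e_i\|^2&\ge(3-4\theta)r^2&&\text{for a far block}.\end{aligned} \tag{5}$$

For a near block, $\|e_i\|\le2r$. The unpadded reply has norm at most $2\beta^2r+(1+\theta)\beta r\le\Gamma$, so $\|g_i\|=\Gamma$. Since $x^*$ vanishes on the spare coordinate, padding does not decrease $\langle g_i,e_i\rangle$. Hence
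$$\begin{aligned}s(g_i,e_i)&\ge(1+12\theta)\beta^2\|e_i\|^2-(1+3\theta)^2\beta^2r^2-2\beta r\langle\xi_i,e_i\rangle\\ &\ge-2\beta r\langle\xi_i,e_i\rangle\ \ge\ -0.08\,\beta r^2.\end{aligned} \tag{6}$$
The second step uses (5) and $(1+12\theta)(1-3\theta)\ge(1+3\theta)^2$. The last uses (4).

For a far block, $\|e_i\|\le1.72\|v_i\|$ and $\langle v_i,e_i\rangle\ge0.98\|v_i\|^2$. So the reply $g_i=\Gamma v_i/\|v_i\|$ satisfies
$$\langle g_i,e_i\rangle\ge\tfrac12\Gamma\|e_i\|. \tag{7}$$

**The replies are gradients.** Write $g=(g_1,g_2,g_3)$ and $e=(e_1,e_2,e_3)$. There are four cases.

1. *All blocks are near.* Since $3+4\theta\le4(1-3\theta)$, (5) shows that Lemma 6 applies. Thus $\sum_i\langle\xi_i,e_i\rangle=0$, and summing (6) gives $s(g,e)\ge0$. Also $\|g\|=\sqrt3\,\Gamma$, so the reply is consistent with all three kinds of input.

2. *Some block is far, with raw input.* For each far block,
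$$s(g_i,e_i)=(1-\gamma^2)\|e_i\|^2-r^2\|w_i\|^2\ge r^2.$$
Together with (6), this gives $s(g,e)\ge0$.

3. *Some block is far, with normalized input.* Here $\|g\|=\sqrt3\,\Gamma$. Let $E\ge1.7r$ be the largest $\|e_i\|$ among the far blocks. Every block has $\|e_i\|\le4E/3$, and every near block has $\langle g_i,e_i\rangle\ge-\theta\Gamma\|e_i\|$. By (7),
$$\langle g,e\rangle\ge\Gamma E\big(\tfrac12-\tfrac83\theta\big)\ge0.4\,\Gamma E\ge0.1\,\|g\|\|e\|.$$
By Lemma 5, a positive multiple of $g$ is admissible. It produces the same normalized input.

4. *Some block is far, with raw input and the norm, and $\|e\|\le r/(2\beta)$.* Again $\|g\|=\sqrt3\,\Gamma$. We have $\gamma^2\|e_i\|\le\Gamma/2$, so (7) gives
$$s(g_i,e_i)\ge\Gamma\big(\tfrac12\|e_i\|-\Gamma\big)\ge0.8\,\beta r^2$$
for each far block. Together with (6), this gives $s(g,e)\ge0$.

**Conclusion.** In each of these cases, Lemma 5 supplies a matrix $H_t$ such that the client
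$$F_t(x)=\tfrac12(x-x^*)^\top H_t(x-x^*)$$
produces exactly the input of round $t$. Give all remaining clients the Hessian $LI$ and the minimizer $x^*$. Being deterministic, the server reproduces the constructed run on this fixed population.

Since $\beta^2\le(1+\delta)(1-\rho^2)\le(1+\delta)\ln\rho^{-2}$, we have $r_t\ge r_0\rho^{(1+\delta)t}$. Applying (5) at time $T+1$ gives
$$\|\hat x-x^*\|^2\ge3(1-3\theta)r_T^2\ge\frac{1-3\theta}{1+\theta}\,\rho^{2(1+\delta)T}R^2,$$
which implies (3).

The only situation not covered is raw input with the norm in which $\|e\|>r/(2\beta)$ in some round. Let $t\le T$ be the first such round, and construct only the clients before $t$ as above. The server still broadcasts $x_t$, and
$$\|x_t-x^*\|>\frac{r_{t-1}}{2\beta}\ge\tfrac1{10}\sqrt\kappa\,\rho^{(1+\delta)t}R.\qquad∎$$

### A.2 PROOF OF THEOREM 2

We use Grünbaum's theorem (1960): a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. Recall that $L=R=1$. Thus $|o_j(x)|\le\|\nabla f(x)\|\le2\sqrt d$ on the cube.

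**Lemma 7.** *A probe can be implemented with $q^2+1$ queries, without coordinate indices.*

*Proof.* First query $z$. Then, for each $(a,v)\in\mathbb F_q^2$, make a query in which cell $j$ uses $z'_j$ if $m_j(a)=v$, and $z_j$ otherwise.

Fix any string $m$. Distinct strings agree at fewer than $\Lambda$ arguments. So for all but fewer than $d\Lambda<q/2$ values of $a$, no held message other than $m$ takes the value $m(a)$. For these $a$, query $(a,m(a))$ is the point $z[m]$. A majority vote over $a$ gives $o_j(z[m])$. ∎

If nobody holds $m$, then $z[m]=z$. Consequently, *every state that is heard is the state of an actual cell*.

Cells do not know the sizes of their groups, so the solver must work without them. For disjoint sets of cells $G_1,\dots,G_k$ and $u\in[-1,1]^k$, let $y(u)$ equal $u_c$ on $G_c$ and $y$ elsewhere.

**Lemma 8.** *There is a deterministic solver, not given the sizes $|G_c|$, with the following property. Suppose that at each of its trials $y(u)$, all cells of $G_c$ have the same observation $o_c$, and that the solver receives $(o_1,\dots,o_k)$. Then within $Q=O(dB)$ trials it finds one at which all cells of $G_1,\dots,G_k$ are content.*

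*Proof.* Start from the convex body
$$K_0=\{(w,v)\in\mathbb R^{2k}:\ 1\le w_c\le d+1,\ |v_c|\le w_c\text{ for all }c\}.$$
At the centroid $(w,v)$ of the current body, try $u_c=v_c/w_c$. If the trial succeeds, repeat it from then on. Otherwise keep the halfspace on which
$$\ell(w',v'):=\sum_co_c\,(w'_cu_c-v'_c)\ge0.$$
The linear function $\ell$ vanishes at the centroid.

Let $u^*$ minimize $\psi(u)=f(y(u))$ on $[-1,1]^k$. Put $w_c^*=|G_c|$ and $a_c=\partial_c\psi/w_c^*$. Since $a_c$ is an average of partial derivatives over $G_c$, we have $|a_c(u)-o_c|\le\zeta$. Optimality on the cube gives $a_c(u^*)u_c^*+|a_c(u^*)|=0$.

Let $D=\|y(u)-y(u^*)\|$. Both $|a_c(u)-a_c(u^*)|$ and $|u_c-u_c^*|$ are at most $D$. Therefore
$$o_cu_c+|o_c|\le2\zeta+2D+2\sqrt d\,D\le\frac\omega2+4dD.$$
A failed trial thus has $D>\omega/(8d)$. Strong convexity and the optimality of $u^*$ then give
$$\langle\nabla\psi(u),u-u^*\rangle\ge D^2/\kappa\ge4d\zeta.$$

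Let $p^*=(w^*,(w_c^*u_c^*)_c)\in K_0$. Replacing each $a_c(u)$ by $o_c$ in the last display costs at most $2d\zeta$, so $\ell(p^*)\ge2d\zeta$. Also $|\ell|\le8d^3$ on $K_0$. Hence the body $p^*+\sigma(K_0-p^*)$, with $\sigma=\zeta/(8d^2)$, survives every cut. By Grünbaum's theorem, $Q$ failures imply $\sigma^{2k}\le(1-1/\mathrm e)^Q$. This is false for a suitable $Q=O(dB)$. ∎

**States have short encodings.** The algorithm performs
$$M=d^4(Q+1)(d+1)=O(d^6B)$$
operations. A state after $t$ operations consists of its predecessor together with either an $O(B)$-bit observation or a set of states from time $t-1$. All of these belong to actual cells, so at most $d$ distinct states occur at each time.

To encode a state, list the distinct states nested inside it, one time layer after another. Describe each by the position of its predecessor in the previous layer, together with its observation or its subset of that layer. Sort every layer lexicographically. This encoding is injective, depends only on the state, and fits in
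$$\Lambda=O(dM(d+B))=O(d^8B^2)$$
bits. There is no circularity, since $M$ does not depend on $\Lambda$.

**Some epoch is clean.** Call an epoch *clean* if cells with the same name have the same state throughout it. A state contains its predecessors, so distinct states never merge. Each epoch that is not clean increases the number of distinct states, and this number lies between $1$ and $d$. So one of the $d$ epochs is clean. Fix it.

In this epoch, the holders of any current state are exactly one group. For distinct groups, draw an edge $G\to G'$ if, for some stored pair $(z,z')$, moving only $G$ from $z$ to $z'$ changes the observation of some cell of $G'$. In an exchange, that cell hears $G$, and by cleanness so do all cells of $G'$. This graph is therefore exactly the hearing graph. It changes only in step 5, and it only gains edges.

After one exchange, every group knows its incoming edges. After $d$ exchanges, it knows the incoming edges and recorded observations of all its ancestors. It can thus identify its team and decide whether the team is content at $y$.

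Different teams have different labels, so each test in step 3 evaluates a team's trial with all other cells at $y$. Cleanness makes the observations equal within each group, and the following exchanges share them within the team. Lemma 8 therefore applies. For every team $\mathcal T$, all its cells are content at the point $y^{\mathcal T}$ that equals $y'$ on $\mathcal T$ and $y$ elsewhere.

**A disturbance gives an edge.** Suppose that $j\in\mathcal T$ and $o_j(y')\ne o_j(y^{\mathcal T})$. We claim that after step 5 there is an edge into the group of $j$ from a group outside $\mathcal T$ that moved in this stage.

Since $q>d^2\Lambda$, there is an $a$ at which all distinct names take distinct values. Let $v$ be the value at $a$ of the label of $\mathcal T$. The sequence
$$y^{\mathcal T}=z^{a,v,0},\ z^{a,v,1},\ \dots,\ z^{a,v,q-1},\ y'$$
moves the groups outside $\mathcal T$ from $y$ to $y'$, at most one group at a time. One of these moves changes $o_j$. The pair consisting of the point before that move and $y'$ is stored, which proves the claim.

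**All cells become content.** Divide the clean epoch into $d^2$ windows of $d$ stages. The graph has at most $d(d-1)$ edges, so in some window no stage adds an edge. Order the teams of that window as $\mathcal T_1,\mathcal T_2,\dots$, so that edges between teams point forward.

We show by induction that after stage $h$ of the window, every $\mathcal T_i$ with $i\le h$ is content. In stage $h$, the teams with index below $h$ are already content and do not move. For $i\le h$, every edge entering $\mathcal T_i$ from outside comes from one of those teams. By the claim, $o_j(y')=o_j(y^{\mathcal T_i})$ for all $j\in\mathcal T_i$. So $\mathcal T_i$ is content at $y'$, which completes the induction.

There are at most $d$ teams, so all cells are content at the end of the window. From then on, no state records a cell that is not content at $y$, whether or not later epochs are clean. By step 4, the base point never changes again.

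**Accuracy and round count.** Since $x^*$ lies in the cube, (1) gives
$$\frac1\kappa\|y-x^*\|^2\le\sum_j\partial_jf(y)(y_j-x_j^*)\le d(\omega+2\zeta)\le\frac{\epsilon^2}\kappa.$$
Each operation uses at most $d^4q^3$ probes, and $q=O(d^{10}B^2)$. The total is $O(Md^4q^5)=O(d^{60}B^{11})$ queries of $\tau$ rounds each. No instruction uses the index of a cell, so the rule is shared. ∎

### A.3 PROOF OF THEOREM 3

Scale so that $L=R=1$. In each round, use the upload $g_t$ of the lowest-numbered available client. With $e_t=x_t-x^*$, Assumptions 1 and 2 give
$$\langle g_t,e_t\rangle\ge\|e_t\|^2/\kappa,\qquad \|e_t\|/\kappa\le\|g_t\|\le\|e_t\|. \tag{8}$$

**(a)** Start from the ball of radius $2$. Broadcast the centroid $x_t$, and keep the halfspace $\{u:\langle g_t,x_t-u\rangle\ge0\}$. If $g_t=0$, output $x_t$. After $T$ rounds, output any point of
$$K=\big\{u:\ \|u\|\le1,\ \ \langle g_t/\|g_t\|,\,x_t-u\rangle\ge\|x_t-u\|/\kappa\ \text{ for all }t\big\}.$$
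This set is convex, and it contains $x^*$ by (8).

Put $r=\epsilon/(2T)$. If some $u\in K$ were farther than $r$ from every broadcast, the ball of radius $r/\kappa$ around $u$ would survive all cuts. Grünbaum's theorem excludes this for a suitable $T=O(dB)$. So $T$ balls of radius $r$ cover the convex set $K$, and its diameter is at most $2Tr=\epsilon$.

**(b)** Cell $j$ can send one bit to all cells in one round. It broadcasts $0$ or $4\kappa$ while the other cells broadcast $0$. By (8), the norm of the upload is at most $1$ in the first case and at least $3$ in the second, whichever client answers.

Put $r=\epsilon/\kappa$, and let every cell maintain the same convex body as in (a). After each centroid is broadcast, the cells take turns sending their rounded entries. In $O(dB)$ rounds they all obtain the same vector $\tilde g_t$ with $\|\tilde g_t-g_t\|\le r/(2\kappa)$, and they cut with it.

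If $\|e_t\|>r$ and $\|u-x^*\|\le r/(4\kappa)$, then
$$\langle\tilde g_t,x_t-u\rangle\ge\frac{\|e_t\|^2}{2\kappa}-2\|e_t\|\,\|u-x^*\|>0.$$
By Grünbaum's theorem, one of the first $O(dB)$ centroids therefore has $\|e_t\|\le r$. The cells output the centroid whose upload had the smallest norm. By (8), its error is at most $\kappa r=\epsilon$. ∎
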